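# Optimality and Convergence of Mutual Information Regularized Assignment via a Two-Entry Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem behind Mutual Information Regularized Assignment (MIRA), the pseudo-labeling method of Lee, Choi, Kim and Chung. The theorem says that the pseudo-labeling problem has a unique minimizer, characterizes it by an equation, and guarantees that a fixed point iteration finds it. We use two observations. Moving mass between two entries of a row shows that every minimizer solves the equation. Trapping the iterates between two multiples of a solution's marginal shows that they converge to that marginal. A sequence has at most one limit, so uniqueness and sufficiency need no further work. The proof uses one-variable calculus and the extreme value theorem, with no multipliers, duality or fixed point theorem.

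## 1 Introduction

Clustering-based self-supervised learning trains a network to predict pseudo-labels computed from its own outputs. SeLa [1] and SwAV [3] keep these labels from collapsing by forcing the clusters to have equal sizes. MIRA [9] instead rewards the mutual information between labels and data. Its guarantee is Proposition 1 of [9] together with the convergence of the accompanying iteration.

The iteration takes a few lines to write, but its original analysis is much longer. It applies the Karush–Kuhn–Tucker (KKT) conditions, changes variables, proves concavity by a Hessian estimate, and then invokes a theorem on positive concave mappings [12]. Shorter arguments for iterations of this kind are known in optimal transport and information theory. They obtain a fixed point from the contraction principle and separately identify it with the optimum.

In this paper, we show that it suffices to prove two one-way statements: *every minimizer solves the optimality equation*, and *the marginal of every solution attracts the iteration*. We make three contributions.

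- We prove the whole theorem, for every $\beta\in[0,1)$ and every positive initialization. The complete proof is in Appendices A.1 and A.2 and uses no result from the references.
- We obtain the optimality equation and the positivity of the minimizer from a single derivative, so the boundary of the simplex needs no separate treatment.
- We deduce a worst-case error bound for the 30 iterations used in [9].

## 2 Related works

**Contraction proofs.** Chizat et al. [4] prove linear convergence of scaling iterations for unbalanced transport with KL penalties, using the Thompson metric. Caluya and Halder [2, Eq. 22, Theorems 1 and 2] treat an objective of the same form as MIRA's by Lagrange duality and Banach's theorem. A recent short treatment of the finite KL model [14, Proposition 7.54] differentiates at a positive plan and applies the contraction theorem. These are the simplest earlier arguments we know, and we compare with them in Sec. 3.3.

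**Augustin means.** The optimal marginal of MIRA is the Augustin mean of order $1/(1-\beta)$. Nakiboğlu [10] develops its existence, uniqueness and variational characterization. Chu, Tseng and Li [5, Theorem 5.1] analyze a matrix iteration whose commuting case is exactly MIRA's, and they obtain the rate $\beta^n$ in the Thompson metric. The rate stated below is therefore not new.

**Exchange and order arguments.** Both of our tools are classical. The equality of marginal costs at an optimal allocation is known as Gibbs' lemma [6, 11]. Trapping the iterates of a monotone map between multiples of a fixed point goes back at least to Krasnosel'skii [8], and Yates [13] uses a similar squeeze in power control. The same estimate underlies the contraction proofs above; see also [12, Lemma 1]. Our contribution is to combine the two so that they prove the entire theorem.

## 3 Method

We first recall the optimization problem (Sec. 3.1). We then state the theorem and explain its proof (Sec. 3.2), and compare that proof with earlier ones (Sec. 3.3).

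### 3.1 The pseudo-labeling problem

Let $P=(p_{ij})$ be a $B\times K$ matrix with positive entries, and let $\beta\in[0,1)$. In MIRA the rows of $P$ are softmax outputs, but we do not need them to sum to one. A $B\times K$ matrix $W$ is *feasible* if each row is a probability vector. Its *marginal* $\bar w$ has entries $\bar w_j=\frac1B\sum_i w_{ij}$. The pseudo-labels minimize

$$
f(W)=-\frac1B\sum_{i,j}w_{ij}\log p_{ij}+\frac{1-\beta}{B}\sum_{i,j}w_{ij}\log w_{ij}+\beta\sum_j\bar w_j\log\bar w_j \tag{1}
$$

over feasible $W$. We use the conventions $0\log0=0$ and $0^0=1$. Inequalities between vectors are entrywise.

### 3.2 Proof strategy

Put $\gamma=\beta/(1-\beta)$ and $q_{ij}=p_{ij}^{1/(1-\beta)}$. Call a feasible $W$ a *solution* if $\bar w>0$ and

$$
w_{ij}=\frac{q_{ij}\,\bar w_j^{-\gamma}}{\sum_k q_{ik}\,\bar w_k^{-\gamma}}\qquad\text{for all }i,j. \tag{2}
$$

The MIRA iteration on positive vectors is

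$$
u^{(n+1)}=T(u^{(n)}),\qquad T_j(u)=\Bigg[\frac1B\sum_i\frac{q_{ij}}{\sum_k q_{ik}\,u_k^{-\gamma}}\Bigg]^{1-\beta}. \tag{3}
$$

Our Eqs. 1, 2 and 3 are Eqs. 4, 5 and 7 of [9].

**Proposition 1.** *The function $f$ is strictly convex on the feasible set and has a unique minimizer $W^*$. A feasible matrix minimizes $f$ if and only if it is a solution of Eq. 2. For every $u^{(0)}>0$, the iterates of Eq. 3 converge to $\bar w^*$, and*

$$
\max_j\bigg|\log\frac{u^{(n)}_j}{\bar w^*_j}\bigg|\le\beta^n\max_j\bigg|\log\frac{u^{(0)}_j}{\bar w^*_j}\bigg|. \tag{4}
$$

The proof assigns to entry $(i,j)$ the cost $w_{ij}^{1-\beta}\bar w_j^{\beta}/p_{ij}$. Moving a little mass from a costlier entry to a cheaper one in the same row lowers $f$. At a minimizer the costs in each row are therefore equal, and this is Eq. 2. Unlike the gradient of $f$, the cost is finite and continuous on the boundary, where an empty entry simply has cost zero.

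Next, $T$ preserves order, satisfies $T(tu)=t^\beta T(u)$, and fixes the marginal of any solution. A vector within a factor $C$ of that marginal is thus sent to a vector within a factor $C^\beta$. This gives convergence, and it also shows that there is at most one solution. The details are in the Appendix.

### 3.3 Comparison to earlier proofs

**Comparison to the original proof.** The KKT conditions, the change of variables, the Hessian estimate and the theorem of [12] all disappear. So do two points that [9] leaves unaddressed. First, its Lagrangian contains only the equality constraints, which presupposes that the minimizer is positive. Second, the theorem it quotes concerns continuous maps from the closed orthant into its interior. The map to which that theorem is applied is homogeneous of degree $\beta$, so for $\beta>0$ it tends to zero at the origin.

**Comparison to contraction proofs.** Those proofs contain two computations, a derivative and an order estimate. They also use two pieces of theory: the contraction principle in a complete metric space, and duality or first-order optimality conditions to connect the fixed point with the minimizer. We keep the two computations and replace both pieces of theory by the fact that a continuous function on a compact set attains its minimum. We differentiate in one variable only, and we never have to verify that a solution is optimal. Even convexity goes unused: we check it only because it is part of the statement.

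## 4 Analysis

The same two properties of $T$ give explicit guarantees. Define

$$
m=\min_j\frac1B\sum_i\frac{q_{ij}}{\sum_kq_{ik}},
$$

and let $W^{(n)}$ be the right-hand side of Eq. 2 with $u^{(n)}$ in place of $\bar w$.

**Corollary 1.** *Every cluster satisfies $\bar w_j^*\ge m$. If $u^{(0)}=\mathbf 1$, then for all $i,j,n$,*

$$
\big|\log\big(w^{(n)}_{ij}/w^*_{ij}\big)\big|\le 2\gamma\,\beta^n\log(1/m).
$$

**Thirty iterations.** The default setting of [9] has $\beta=2/3$, $K=3000$, temperature $0.225$, and cosine logits in $[-1,1]$. Hence $q_{ij}/q_{ik}\ge e^{-80/3}$, and $\log(1/m)\le 80/3+\log3000<35$. At $n=30$ the bound is less than $140\,(2/3)^{30}<7.4\times10^{-4}$. In exact arithmetic, every pseudo-label entry then has relative error below $0.1\%$, for every mini-batch of any size. This statement concerns Eq. 3; the pseudo-code printed in [9] has the exponent $-\beta$ in place of $-\gamma$ inside its loop.

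**Sharpness.** If $u^{(0)}=C\bar w^*$, then $u^{(n)}=C^{\beta^n}\bar w^*$. The factor $\beta^n$ in Eq. 4 therefore cannot be improved for any $P$.

## 5 Discussion

**Conclusion.** The guarantee for MIRA follows from an exchange between two entries and a squeeze between two multiples of a marginal. The first gives necessity and positivity. The second gives convergence, and with it uniqueness and sufficiency.

**Limitation.** This is a simpler proof of a known theorem, built from classical tools. The saving is large relative to [9] and smaller relative to the contraction proofs, whose order estimate we share. Our argument uses the compactness of a finite-dimensional simplex and does not address the function-space and matrix settings of [4, 5].

## A Appendix

### A.1 The optimality condition

The function $x\log x$ is continuous and strictly convex on $[0,\infty)$. The three terms of Eq. 1 are therefore linear, strictly convex and convex, respectively, so $f$ is continuous and strictly convex.

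**Lemma 1.** *Every minimizer $W$ of $f$ is a solution of Eq. 2.*

*Proof.* The cost $c_{ij}(W)=w_{ij}^{1-\beta}\bar w_j^{\beta}/p_{ij}$ is continuous on the feasible set and vanishes exactly when $w_{ij}=0$.

Suppose $c_{ij}(W)<c_{ik}(W)$. Then $w_{ik}>0$. Let $W_t$ be obtained from $W$ by moving mass $t$ from entry $(i,k)$ to entry $(i,j)$. For $0<t<w_{ik}$, this matrix is feasible, and the two entries and two marginals that vary are positive. Hence

$$
\frac{d}{dt}f(W_t)=\frac1B\log\frac{c_{ij}(W_t)}{c_{ik}(W_t)}.
$$

By continuity of the costs, this is negative for all small $t>0$. Since $f(W_t)$ is continuous at $t=0$, this contradicts minimality.

So the costs in each row are equal. They are positive because the row has a nonzero entry, and hence all $w_{ij}>0$. Raising the costs to the power $1/(1-\beta)$ shows that row $i$ is proportional to $(q_{ij}\bar w_j^{-\gamma})_j$. The row sums to one, which gives Eq. 2. ∎

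### A.2 Convergence and proof of Proposition 1

**Lemma 2.** *Let $W$ be any solution of Eq. 2, and let $C\ge1$ satisfy $C^{-1}\bar w\le u^{(0)}\le C\bar w$. Then for all $n$,*

$$
C^{-\beta^n}\bar w\le u^{(n)}\le C^{\beta^n}\bar w. \tag{5}
$$

*Proof.* Averaging Eq. 2 over $i$ gives $\bar w_j^{1+\gamma}=T_j(\bar w)^{1/(1-\beta)}$. Since $1+\gamma=1/(1-\beta)$, this says that $T(\bar w)=\bar w$.

Increasing $u$ cannot increase any denominator in Eq. 3, so $T$ preserves order. Also $T(tu)=t^{\gamma(1-\beta)}T(u)=t^\beta T(u)$ for $t>0$. Applying $T$ to Eq. 5 for $n$ therefore gives Eq. 5 for $n+1$. ∎

*Proof of Proposition 1.* By Lemma 2, the iterates from any $u^{(0)}>0$ converge to the marginal of every solution. All solutions thus have the same marginal, and by Eq. 2 they coincide. A minimizer exists by compactness, and every minimizer is a solution by Lemma 1. So there is exactly one minimizer, and it is the only solution. Taking the least admissible $C$ in Eq. 5 gives Eq. 4. ∎

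### A.3 Other forms of the statement

**Convergence in norm.** The quantity bounded in Eq. 4 is Thompson's distance [7]. For $C\ge1$ and $0\le s\le1$ we have $1-C^{-s}\le C^s-1\le s(C-1)$. Eq. 5 therefore also gives $\|u^{(n)}-\bar w^*\|_1\le(C-1)\beta^n$.

**The auxiliary iteration.** The appendix of [9] also states convergence for

$$
v_j^{(n+1)}=\Bigg[\frac1B\sum_i\frac{q_{ij}}{\sum_kq_{ik}v_k^{(n)}}\Bigg]^{-\beta}
$$

with a general matrix $Q=(q_{ij})$. Proposition 1 covers every positive $Q$, since we did not normalize $P$. For $\beta>0$ this iteration is Eq. 3 in the variables $v_j=u_j^{-\gamma}$, and for $\beta=0$ it equals $\mathbf 1$ after one step. An initialization $v^{(0)}\ge0$ with zero entries is also covered whenever the denominators are nonzero, because then $v^{(1)}>0$.

**Zero probabilities.** Suppose $P\ge0$ has no zero row or column. Require $w_{ij}=0$ wherever $p_{ij}=0$, since $f$ is infinite otherwise. The proof of Lemma 1, applied to pairs of entries in the support of a row of $P$, shows that a minimizer is positive on that support. Hence $\bar w>0$ and Eq. 2 holds. Appendix A.2 is unchanged.

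### A.4 Proof of Corollary 1

Let $a=\min_j\bar w^*_j>0$. Then

$$
\bar w^*=T(\bar w^*)\ge T(a\mathbf 1)=a^\beta T(\mathbf 1)\ge a^\beta m^{1-\beta}\mathbf 1.
$$

Taking the smallest entry gives $a\ge m$. For $u^{(0)}=\mathbf 1$ we may therefore take $C=1/m$ in Lemma 2. Replacing $\bar w^*$ by $u^{(n)}$ in Eq. 2 changes the numerator and the denominator each by a factor between $C^{-\gamma\beta^n}$ and $C^{\gamma\beta^n}$, which gives the bound. ∎
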